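# Rational Verification Can Be Exponentially Harder than Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational verification asks which temporal properties hold in the Nash equilibria of a multiagent system. Gutierrez, Najib, Perelli and Wooldridge lowered its complexity from 2EXPTIME to PSPACE by taking goals from GR(1), a fragment of LTL with polynomial-time synthesis. We study how far this approach extends to other fragments. Here synthesis means solving zero-sum games on explicit graphs, which may have silent moves and a reachability target.

First, we construct fragments whose synthesis problems are in P, PSPACE and EXPTIME, but for which the existence of an equilibrium among three players is complete for EXPTIME, EXPSPACE and 2EXPTIME, respectively. Second, we prove matching upper bounds for arbitrary fragments. Synthesis in PSPACE puts rational verification in EXPSPACE. Synthesis in P puts it in EXPTIME, assuming that for some $\varepsilon>0$, 3-SAT is hard for randomised time $2^{O(d^\varepsilon)}$ at every large number $d$ of variables. Under this assumption we show that formulae of a fragment with polynomial-time synthesis have only exponentially many residuals. Finally, we consider goals built from literals with conjunction, disjunction and "eventually". Their synthesis problem is known to be PSPACE-complete. We show that finding an equilibrium that satisfies an LTL specification is NEXPTIME-complete.

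## 1 Introduction

Model checking asks whether the runs of a system satisfy a temporal specification. When the system consists of self-interested agents, the runs of interest are those that can arise in equilibrium. The basic problem of *rational verification*, called E-Nash, takes a game in which each player $i$ has an LTL goal $\gamma_i$, together with an LTL specification $\varphi$. It asks whether the outcome of some Nash equilibrium satisfies $\varphi$. Like LTL synthesis, it is 2EXPTIME-complete [9, 11].

Gutierrez, Najib, Perelli and Wooldridge [12] showed that the problem becomes much easier when goals come from GR(1), a fragment designed for efficient synthesis [5]. E-Nash is then PSPACE-complete. If the specification is also in GR(1) and the number of players is fixed, it is solvable in polynomial time. In their conclusion they remark that rational verification is typically no harder than the associated synthesis problem. This suggests a general way to improve their results: find a fragment with cheap synthesis, and use it for the goals.

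We determine what this recipe guarantees. In the worst case it loses a full exponential. There is a fragment whose synthesis problem is in P, as for GR(1), and for which deciding whether a three-player game has any equilibrium is EXPTIME-complete. By the time hierarchy theorem, the polynomial bound of [12] fails for this fragment. The PSPACE bound fails too, unless PSPACE = EXPTIME. The same construction starts equally well from PSPACE or EXPTIME.

These examples cannot be improved, subject in the polynomial case to a hardness assumption on 3-SAT (Hypothesis H in Section 3). The upper bounds assume nothing about the syntax of a fragment beyond its being recognisable in polynomial time. They use its synthesis algorithm as a black box, on graphs with silent moves and a reachability target.

The fragments that attain the bounds are built for the purpose. We therefore also study a standard one, the positive eventuality fragment $\mathsf{LTL}^+(\mathbf F)$, and show that the complexity rises from PSPACE to NEXPTIME. Table 1 collects the results.

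| Players' goals | Synthesis | E-Nash | |
|---|---|---|---|
| GR(1) | in P | PSPACE-complete | [12] |
| any fragment | in P | in EXPTIME, under Hypothesis H | Corollary 6 |
| $\mathcal F_1$ | in P | EXPTIME-complete | Theorems 9, 10 |
| any fragment | in PSPACE | in EXPSPACE | Corollary 4 |
| $\mathcal F_2$ | in PSPACE | EXPSPACE-complete | Theorems 9, 10 |
| $\mathcal F_3$ | in EXPTIME | 2EXPTIME-complete | Theorems 9, 10 |
| $\mathsf{LTL}^+(\mathbf F)$ | PSPACE-complete [14] | NEXPTIME-complete | Theorem 12 |

*Table 1: Main results. Specifications are in LTL. Only the second row uses Hypothesis H.*

### Related Work

It is known that equilibrium problems can be harder than the underlying zero-sum games. For example, constrained existence is NP-complete for co-Büchi objectives [17]; see [6] for a systematic study and [18] for mean-payoff objectives. The co-Büchi gap depends on having unboundedly many players. Our gaps are exponential and need only three players. We know of no earlier unconditional separation of this kind for an LTL fragment, nor of bounds for all fragments with a given synthesis complexity.

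Zero-sum games for LTL fragments were classified in [1, 2, 14]. Alur and La Torre [1] derive algorithms for games from small deterministic automata. Our Theorem 5 is a conditional and partial converse: it derives a bound on the number of residuals from an algorithm for games.

We use several known ideas. Equilibria are characterised by punishment, as in [11, 12, 18]. Theorem 3 combines Berkowitz's elimination of negations on a slice [4] with inductive counting [13, 16]. Theorem 5 uses hashing as in [10]. Section 5 adapts the persistent strategies of [14] and the subsequence encoding of addresses in [2].

## 2 Preliminaries

**Linear Temporal Logic.** We use LTL with the usual operators $\mathbf X,\mathbf U,\mathbf F,\mathbf G$. A *letter* is a set of atomic propositions, and a formula ignores the propositions that it does not mention. The size $|\gamma|$ is the length of $\gamma$ as a string over a fixed finite alphabet. A *fragment* is a set of formulae that is decidable in polynomial time.

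**Types and residuals.** Fix a formula $\gamma$. The *type* $\mathrm{tp}(\alpha)$ of an infinite word $\alpha$ is the set of subformulae of $\gamma$ that $\alpha$ satisfies. Let $T_\gamma$ be the set of types of words, so $|T_\gamma|\le 2^{|\gamma|}$. For each letter $a$ there is a map $\delta_a$ with $\mathrm{tp}(a\alpha)=\delta_a(\mathrm{tp}(\alpha))$. In time $2^{O(|\gamma|)}$, the tableau construction [19] produces $T_\gamma$, the maps $\delta_a$, an ultimately periodic word $\alpha_t$ of each type $t$, and a Büchi automaton for $\gamma$.

The *residual* of $\gamma$ after a finite word $h$ is
$$R_\gamma(h)=\{t\in T_\gamma : h\alpha_t\models\gamma\}.$$
Writing $R\cdot a=\delta_a^{-1}(R)$, we have
$$h\alpha\models\gamma\iff \mathrm{tp}(\alpha)\in R_\gamma(h),\qquad R_\gamma(ha)=R_\gamma(h)\cdot a .$$
Residuals correspond bijectively to the languages $\{\alpha: h\alpha\models\gamma\}$. Each takes exponentially many bits to write down, and there may be doubly exponentially many of them.

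**Positive eventualities.** The fragment $\mathsf{LTL}^+(\mathbf F)$ consists of the formulae built from literals with $\wedge$, $\vee$ and $\mathbf F$.

**Lemma 1.** *Let $\gamma\in\mathsf{LTL}^+(\mathbf F)$.*

*(a) Let $h$ be non-empty. If every subsequence of $u$ of length at most $|\gamma|$ is a subsequence of $u'$, then $R_\gamma(hu)\subseteq R_\gamma(hu')$. In particular, $R_\gamma(h)\subseteq R_\gamma(hu')$ for all $u'$.*

*(b) A word satisfies $\gamma$ if and only if all its sufficiently long prefixes have residual $T_\gamma$.*

*Proof.* Satisfaction of $\gamma$ is witnessed by position $0$ and at most one further position for each occurrence of $\mathbf F$. Any word with the same first letter, in which the other witnessing letters follow in the same order, also satisfies $\gamma$. Both claims follow. ∎

**Arenas and Nash equilibrium.** We use the model of [12]. An *arena* is a tuple $\langle \mathrm N,\mathrm{Ac},\mathrm{St},s_0,\mathrm{tr},\lambda\rangle$ of players, actions, states, an initial state, a transition table $\mathrm{tr}:\mathrm{St}\times\mathrm{Ac}^{\mathrm N}\to\mathrm{St}$, and a labelling of states by letters. A *game* adds a goal $\gamma_i$ for each player $i$.

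A *strategy* is a deterministic finite-state machine that reads action profiles and outputs actions. A profile of strategies generates an ultimately periodic path $(s_0,\vec a^{\,0})(s_1,\vec a^{\,1})\cdots$, its *outcome*. Player $i$ is a *winner* on a path if $\lambda(s_0)\lambda(s_1)\cdots\models\gamma_i$, and a *loser* otherwise. A profile is a *Nash equilibrium* if no loser can become a winner by changing only her own strategy.

**Definition 1 (E-Nash).** $\mathsf{E\text{-}Nash}(\mathcal F)$ asks, given a game with goals in the fragment $\mathcal F$ and an LTL formula $\varphi$, whether the outcome of some Nash equilibrium satisfies $\varphi$. The case $\varphi=\top$ is $\mathsf{Non\text{-}emptiness}(\mathcal F)$.

**Synthesis.** A *board* $B$ is a finite directed graph without dead ends, with an initial vertex and a set of *target* vertices. Each vertex belongs to Eve or to Adam, and is either labelled by a letter or *silent*. Every cycle contains a labelled vertex, so every play spells an infinite word. A board is *plain* if no vertex is silent and all vertices are targets.

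Eve wins a play of $(B,\gamma)$ if it visits a target and its word satisfies $\gamma$. For $R\subseteq T_\gamma$, she wins a play of $(B,R)$ if it visits a target and its word has a type in $R$. In each such game, one of the two players has a finite-state winning strategy [7].

**Definition 2 (Synthesis).** $\mathsf{Synt}(\mathcal F)$ asks, given a board $B$ and $\gamma\in\mathcal F$, whether Eve wins $(B,\gamma)$.

Silent vertices and targets make our examples stronger, and our general upper bounds need them. They often make no difference. For formulae without $\mathbf X$, a silent vertex can repeat the previous letter, and an initial silent segment is handled by backward induction. A target amounts to a conjunct $\mathbf Fp$ with $p$ fresh. Thus the PSPACE-completeness of $\mathsf{LTL}^+(\mathbf F)$ games on plain boards [14] carries over to $\mathsf{Synt}(\mathsf{LTL}^+(\mathbf F))$. For GR(1), Eve must reach a target inside her usual winning region, so $\mathsf{Synt}(\mathrm{GR}(1))$ is in P.

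## 3 Games with Goals from an Arbitrary Fragment

We start with a characterisation of equilibria. For GR(1), whether a player can be punished depends only on the current state. In general it also depends on the residual of her goal.

For a player $j$ and a state $s$, define a board $B_j(s)$ with initial vertex $s$. The states of the arena, with their labels, belong to Adam. From a state $s'$ he chooses actions $\vec a_{-j}$ for the players other than $j$, moving to a silent vertex $(s',\vec a_{-j})$. There Eve chooses $a_j$ and moves to $\mathrm{tr}(s',\vec a)$. All vertices are targets.

Let $R$ be a residual of $\gamma_j$. The pair $(R,s)$ is *punishing* for $j$ if Adam wins $(B_j(s),R)$. The triple $(R,s,\vec a)$ is *secure* for $j$ if $(R,\mathrm{tr}(s,(\vec a_{-j},a'_j)))$ is punishing for every action $a'_j$.

**Theorem 2.** *Let $\pi=(s_0,\vec a^{\,0})(s_1,\vec a^{\,1})\cdots$ be an ultimately periodic path, and put $R_j^k=R_{\gamma_j}(\lambda(s_0)\cdots\lambda(s_k))$. Then $\pi$ is the outcome of a Nash equilibrium if and only if $(R_j^k,s_k,\vec a^{\,k})$ is secure for every loser $j$ and every $k$.*

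*Proof.* Take a profile with outcome $\pi$, and suppose that security fails for a loser $j$ at step $k$. Then some action $a_j'$ leads to a state $s'$ such that Eve has a finite-state winning strategy in $(B_j(s'),R_j^k)$. Player $j$ can follow $\pi$ until step $k$, play $a'_j$, and then use Eve's strategy. She predicts the other players' actions by running copies of their machines. This finite-state deviation satisfies $\gamma_j$, so the profile is not an equilibrium.

Conversely, suppose that all the triples are secure. Let the players follow $\pi$ while tracking the state and the losers' residuals. If a loser $j$ alone first deviates at step $k$, reaching $s'$, the others switch to a fixed finite-state winning strategy for Adam in $(B_j(s'),R_j^k)$, each playing her own component. There are finitely many such games, so all the machines are finite. Every deviation by a loser leaves her goal false. ∎

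This gives the following procedure for E-Nash.

1. Choose a set $W\subseteq\mathrm N$ and put $L=\mathrm N\setminus W$. Take a Büchi automaton for $\varphi\wedge\bigwedge_{i\in W}\gamma_i$.
2. Consider the graph $P_W$ with vertices $(s,q,(R_j)_{j\in L})$, where $q$ is an automaton state. Initially $s=s_0$, $q$ is initial, and $R_j=R_{\gamma_j}(\lambda(s_0))$.
3. For each $\vec a$ such that $(R_j,s,\vec a)$ is secure for all $j\in L$, add edges to $(s',q',(R_j\cdot\lambda(s'))_{j\in L})$. Here $s'=\mathrm{tr}(s,\vec a)$, and $q'$ ranges over the $\lambda(s)$-successors of $q$.
4. Accept if some reachable cycle contains an accepting automaton state.

An accepting lasso gives an ultimately periodic path that satisfies $\varphi$ and whose losers all lie in $L$. By Theorem 2 it is an equilibrium outcome. Conversely, an equilibrium outcome satisfying $\varphi$ gives an accepting path in $P_W$ when $W$ is its set of winners. So the procedure is correct.

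The difficulty lies in step 3. A synthesis algorithm accepts only formulae of the fragment, and a residual need not be expressible in the fragment. Nor can we simply attach a history to the front of the board, since the only evident bound on its length is doubly exponential. The next theorem makes Eve produce the history herself. We identify subsets of $T_\gamma$ with their characteristic vectors.

**Theorem 3.** *Given an LTL formula $\gamma$, a board $B$ and a Boolean circuit $C$ with inputs $(x_t)_{t\in T_\gamma}$, one can construct a board $B^*$, in time polynomial in $2^{|\gamma|}$, $|B|$ and $|C|$, such that the following are equivalent:*

1. *Eve wins $(B^*,\gamma)$.*
2. *There is a residual $R$ of $\gamma$ such that $C(R)=1$ and Eve wins $(B,R)$.*

*Proof.* Write $R(h)$ for $R_\gamma(h)$, and let $M=|T_\gamma|$. If $\gamma$ is unsatisfiable, take $B^*=B$; both statements are false. So assume that the residual $R(\epsilon)$ of the empty word is non-empty.

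*Removing negations.* For a circuit $D$ over the inputs $x_t$ and $1\le k\le M$, construct a circuit $D^k$ as follows [4].

- Push all negations to the inputs, which at most doubles the size.
- Replace each $\neg x_t$ by a polynomial-size monotone circuit for "at least $k$ inputs other than $x_t$ are true".
- Replace each constant $1$ by $\bigvee_t x_t$.

The circuit $D^k$ uses only $\wedge$, $\vee$ and the constant $0$. It agrees with $D$ on all sets of size $k$.

*Tests.* Turn $D^k$ into a board $\mathrm{Test}(D,k)$, entered at the output gate. Gates become silent vertices with edges to their arguments. Eve owns the $\vee$-gates and Adam the $\wedge$-gates. The input $x_t$ becomes a lasso of target vertices that spells $\alpha_t$. The constant $0$ becomes a labelled self-loop that is not a target.

Suppose that a play enters this board after spelling $h$, without having visited a target. Eve wins at the input $x_t$ exactly when $t\in R(h)$, and loses at the constant $0$. By induction over the gates, she wins the test exactly when $D^k(R(h))=1$. Hence
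$$\text{if } |R(h)|=k,\text{ then Eve wins }\mathrm{Test}(D,k)\iff D(R(h))=1. \tag{1}$$

*Counting.* For a letter $a$ over the propositions of $\gamma$, and $1\le k'\le M$, let $D_{a,k'}$ be a circuit that checks $|R\cdot a|=k'$ on input $R$. It has size polynomial in $M$, because bit $t$ of $R\cdot a$ is $x_{\delta_a(t)}$.

The board $B^*$ has a silent vertex $\langle k\rangle$ of Eve for each $1\le k\le M$, and starts at $\langle\,|R(\epsilon)|\,\rangle$. From $\langle k\rangle$, Eve moves to one of the following silent vertices of Adam.

- $\langle k,a,k'\rangle$. Adam either enters $\mathrm{Test}(D_{a,k'},k)$, or moves through a vertex labelled $a$ to $\langle k'\rangle$.
- $\langle k,\mathrm{stop}\rangle$. Adam either enters $\mathrm{Test}(C,k)$, or moves to the initial vertex of $B$.

The only targets are those in the tests and in $B$. There are at most $2^{|\gamma|}M^2+M$ tests, so the construction meets the time bound.

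Suppose that statement 2 holds with $R=R(h)$. Then $R\neq\emptyset$, so the residuals of all prefixes of $h$ are non-empty. Eve spells $h$, always announcing the true size of the next residual, and then stops. By (1) she wins any test that Adam enters. If he enters none, she wins in $B$.

Conversely, fix a winning strategy for Eve in $(B^*,\gamma)$, and let Adam decline every test. We claim that $|R(h)|=k$ whenever the play is at $\langle k\rangle$ after spelling $h$. This holds initially. If it holds and Eve moves to $\langle k,a,k'\rangle$, then Adam could enter the test. As her strategy is winning, (1) gives $|R(ha)|=k'$, which proves the claim.

The counting part contains no target, so Eve eventually stops, say after spelling $h$. Adam could now enter $\mathrm{Test}(C,k)$, so $C(R(h))=1$. He could also enter $B$, so Eve wins $(B,R(h))$. ∎

**Corollary 4.** *If $\mathsf{Synt}(\mathcal F)$ is in PSPACE, then $\mathsf{E\text{-}Nash}(\mathcal F)$ is in EXPSPACE.*

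*Proof.* To decide whether $(R,s)$ is punishing for $j$, apply Theorem 3 to $\gamma_j$, the board $B_j(s)$ and a circuit that tests equality with $R$. This gives a single instance of $\mathsf{Synt}(\mathcal F)$, of exponential size. Vertices of $P_W$ also have exponential size. So an accepting lasso can be guessed edge by edge in exponential space, and Savitch's theorem applies. ∎

**The special case of polynomial-time synthesis.** If $\mathsf{Synt}(\mathcal F)$ is in P, each edge of $P_W$ can be checked in exponential time. The graph might still have doubly exponentially many reachable vertices. We rule this out under the following assumption.

**Hypothesis H.** There is an $\varepsilon>0$ for which no randomised algorithm running in time $2^{O(d^\varepsilon)}$ decides, for infinitely many $d$, the satisfiability of all 3-CNF formulae on $d$ variables with error probability at most $1/3$.

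This follows from the almost-everywhere form of the randomised Exponential Time Hypothesis. It asks for a much weaker time lower bound than the usual form of that hypothesis, but asks for it at every large $d$.

**Theorem 5.** *Assume Hypothesis H, and suppose that $\mathsf{Synt}(\mathcal F)$ is solvable in time polynomial in $|B|$ and $2^{|\gamma|}$. Then there is a constant $c$ such that all but finitely many $\gamma\in\mathcal F$ have at most $2^{|\gamma|^c+2}$ residuals.*

*Proof.* Fix an integer $c\ge1/\varepsilon$, and suppose that infinitely many formulae of $\mathcal F$ exceed the bound. Given a 3-CNF formula $\Psi$ on $d$ variables, do the following for every $\gamma\in\mathcal F$ with $|\gamma|^c=d$.

1. Choose a uniformly random affine map $f:\mathbb F_2^{T_\gamma}\to\mathbb F_2^d$, and build a circuit for $C(R)=\Psi(f(R))$.
2. Let $B$ be the board in which Eve silently chooses a type $t$, after which a lasso of targets spells $\alpha_t$. She wins $(B,R)$ exactly when $R\ne\emptyset$.
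3. Construct $B^*$ by Theorem 3 and solve $(B^*,\gamma)$.

Accept if Eve wins for some $\gamma$. There are $2^{O(d^{1/c})}$ strings to try as $\gamma$, and each takes time $2^{O(d^{1/c})}d^{O(1)}$. The total is $2^{O(d^\varepsilon)}$.

Eve wins exactly when $f$ maps some non-empty residual to a satisfying assignment. So an unsatisfiable $\Psi$ is never accepted.

Now let $x$ satisfy $\Psi$, and suppose that $d=|\gamma|^c$ for a formula $\gamma$ that exceeds the bound. Then $\gamma$ has at least $2^{d+2}$ non-empty residuals. Let $Z$ count those that $f$ maps to $x$. The values of $f$ at distinct points are uniform and pairwise independent. Hence $\mathbb E Z\ge4$ and $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\Pr[Z=0]\le1/4$. The algorithm is therefore correct for infinitely many $d$, contradicting Hypothesis H. ∎

**Corollary 6.** *Assume Hypothesis H. If $\mathsf{Synt}(\mathcal F)$ is in P, then $\mathsf{E\text{-}Nash}(\mathcal F)$ is in EXPTIME.*

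*Proof.* By Theorem 5, the reachable part of each $P_W$ has exponential size. Its edges can be computed in exponential time by the reduction in the proof of Corollary 4. Construct it for each $W$ and search for an accepting lasso. ∎

## 4 Games with Locked Goals

We now construct fragments that attain these bounds. A hard formula is placed behind an exponentially long password. A word that departs from the password wins or loses at once, according to the direction of its first error. We show that on a small board one of two adversaries can always force an error in their own favour, so the hard formula is irrelevant to synthesis. In an equilibrium, however, two players with opposite preferences about errors can hold the play to the password.

Reserve two propositions to encode four *symbols*, ordered as $\#<0<1<{\dashv}$. Every letter thus has a symbol. For $n\ge1$, let $b(x)$ be the $n$-bit representation of $x$, least significant bit first. The password is
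$$w_n=\#\,b(0)\,\#\,b(1)\cdots\#\,b(2^n-1)\dashv ,$$
of length $\ell_n=(n+1)2^n+1$. Positions are numbered from $0$.

Put $m=n+1$. A *window* is a factor of $w_n$ of length $m$ that does not contain $\dashv$. It has the form $u\#v$, where $u$ and $v$ are bit strings with $|u|+|v|=n$.

**Lemma 7.** *Windows at different positions are different. The symbol after the window $u\#v$ is determined as follows.*

- *If $|v|<n$, it is the first bit of $u$, flipped exactly when $v$ contains no $1$.*
- *If $|v|=n$, it is $\dashv$ when $v=1^n$, and $\#$ otherwise.*

*Proof.* Let $k=|v|$. Then $v$ consists of the low $k$ bits of some $x$, and the pair $(x,k)$ determines the position. If $k=n$, then $v$ determines $x$. Otherwise $u$ consists of the high $n-k$ bits of $x-1$, and $v$ determines $(x-1)\bmod 2^k$, so again the window determines $x$. Finally, bit $k$ (counting from $0$) changes between $x-1$ and $x$ exactly when the low $k$ bits of $x$ are zero. ∎

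For a formula $\theta$, we define a formula $\mathrm{Lock}^+_n(\theta)$ with the following meaning. If $z$ is the sequence of the first $\ell_n$ symbols of $\alpha$, then
$$\alpha\models\mathrm{Lock}_n^+(\theta)\iff z>w_n\ \text{ or }\ \big(z=w_n\text{ and }(\alpha,\ell_n)\models\theta\big), \tag{2}$$
where words are compared lexicographically.

Let $\mathit{eq}_0$ and $\mathit{up}_0$ say that the first $m$ symbols equal or exceed $\#0^n$, respectively. Let $\mathit{eq}$ and $\mathit{up}$ say that the first $m$ symbols have the form $u\#v$ and that the next symbol equals or exceeds, respectively, the one prescribed by Lemma 7. By a case distinction on $|v|$, all four can be written in size polynomial in $n$, using $\mathbf X$ and Boolean connectives. Set
$$\mathrm{Lock}_n^+(\theta)=\mathit{up}_0\vee\Big(\mathit{eq}_0\wedge\big[(\mathit{eq}\wedge\mathbf X^m\neg{\dashv})\ \mathbf U\ \big(\mathit{up}\vee(\mathit{eq}\wedge\mathbf X^m({\dashv}\wedge\mathbf X\theta))\big)\big]\Big).$$
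The left side of the until holds up to the first error or the end of the password, and fails there. The right side cannot hold earlier. At that point it holds exactly if the error is upward, or the password is complete and $\theta$ holds next. This proves (2).

The formula $\mathrm{Lock}_n^-(\theta)$ is defined in the same way, with the order of the symbols reversed.

**Lemma 8.** *If $B$ has $V<2^{n-1}$ vertices, the winner of $(B,\mathrm{Lock}^\pm_n(\theta))$ does not depend on $\theta$. It can be computed in time polynomial in $|B|$ and $n$.*

*Proof.* The two signs are symmetric, so consider $\mathrm{Lock}^+_n(\theta)$. Add to each vertex a flag recording whether a target has been visited, and make the flagged vertices the targets. Delete the vertices from which Eve cannot force a visit to a target. If the initial vertex is deleted, Adam wins. Otherwise we obtain a board $B'$ with at most $2V$ vertices, in which Adam retains all his moves.

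Let $y$ be the prefix of $w_n$ of length $2V+m<\ell_n$. Consider plays of $B'$ that are stopped after $|y|$ letters, and let $z$ denote their sequence of symbols.

- If Eve can force $z>y$, she wins the original game, by then forcing a visit to a target.
- If Adam can force $z<y$, he wins the original game. Should Eve leave $B'$, he avoids the targets forever.

Both conditions can be checked in polynomial time, by backward induction on the vertex and the number of symbols of $y$ matched so far. It remains to show that one of them holds.

Suppose that neither does. Finite games are determined, so Eve has a strategy $\sigma$ forcing $z\ge y$, and Adam has a strategy $\tau$ forcing $z\le y$. Their joint play spells $y$. Among its first $2V+1$ labelled vertices, some vertex $v$ occurs at two positions $p<q\le2V$. Let $y_p$ and $y_q$ be the windows at these positions. Both lie within $y$.

The continuation of $\sigma$ from position $p$ is a strategy from $v$ that forces the first $m$ symbols to be at least $y_p$. The continuation of $\tau$ from position $q$ is a strategy from $v$ that forces them to be at most $y_q$. Playing these against each other gives $y_p\le y_q$. Exchanging $p$ and $q$ gives $y_q\le y_p$. So $y_p=y_q$, contradicting Lemma 7. ∎

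We apply the lock to three fragments:

- $\mathcal K_1$, the conjunctions of atomic propositions and response formulae $\mathbf G(p\to\mathbf Fq)$;
- $\mathcal K_2$, the Boolean combinations of $\mathsf{LTL}^+(\mathbf F)$ formulae;
- $\mathcal K_3$, all of LTL.

On plain boards, their games are EXPTIME-hard [8], EXPSPACE-hard [2] and 2EXPTIME-hard [2], respectively. Each contains the atomic propositions and is closed under conjunction. Define
$$\mathcal F_i=\{\mathrm{Lock}_n^+(\theta),\ \mathrm{Lock}^-_n(\theta) : \theta\in\mathcal K_i,\ n\ge|\theta|\}.$$
These sets are decidable in polynomial time, since $\theta$ is a subformula and $n$ is at most the length of the formula.

**Theorem 9.** *$\mathsf{Synt}(\mathcal F_1)$ is in P, $\mathsf{Synt}(\mathcal F_2)$ is in PSPACE, and $\mathsf{Synt}(\mathcal F_3)$ is in EXPTIME.*

*Proof.* Let the board have $V$ vertices. If $V<2^{n-1}$, use Lemma 8. Otherwise $2^{|\theta|}\le2^n\le2V$, so both $2^{|\theta|}$ and $\ell_n$ are polynomial in the input size.

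Add the target flag as before, and solve the game with objective $\theta$ from every vertex. Then use backward induction on the vertex and the number of symbols of $w_n$ matched. After an error in Eve's favour, she wins exactly if she can force a visit to a target. After an error in Adam's favour, she loses. After the complete password, the game for $\theta$ decides. It remains to bound the cost of the games for $\theta$.

*Case $\theta\in\mathcal K_1$.* Check the atomic conjuncts on the first letter, and record the set of pending requests. A response formula holds exactly when its request is infinitely often not pending. We obtain a generalised Büchi game of size polynomial in $|B|$ and $2^{|\theta|}$, which can be solved in polynomial time.

*Case $\theta\in\mathcal K_2$.* Let $\theta$ be a Boolean combination of $r\le|\theta|$ formulae of $\mathsf{LTL}^+(\mathbf F)$. Keep in memory their residuals, the target flag, and whether a letter has been read. By Lemma 1, the memory only grows after the first letter, it changes at most $r2^{|\theta|}+2$ times, and its final value determines the winner.

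The product of the board with this memory is therefore a Büchi game in which the memory is constant on every reachable cycle. By positional determinacy, the winner is unchanged if each play stops at its first repeated position and is judged by the memory there. Such plays have length $O(Vr2^{|\theta|})$. Depth-first search solves this finite game in polynomial space.

*Case $\theta\in\mathcal K_3$.* Use a deterministic parity automaton for $\theta$ with $2^{2^{O(|\theta|)}}$ states and $2^{O(|\theta|)}$ priorities [15, 19]. The product game can be solved in time $\big(|B|\,2^{2^{O(|\theta|)}}\big)^{2^{O(|\theta|)}}$. Since $2^{|\theta|}\le 2V$, this is exponential in the input size. ∎

**Theorem 10.** *For $i=1,2,3$, the problems $\mathsf{E\text{-}Nash}(\mathcal F_i)$ and $\mathsf{Non\text{-}emptiness}(\mathcal F_i)$ are complete for EXPTIME, EXPSPACE and 2EXPTIME, respectively. Hardness holds with three players.*

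*Proof.* Membership for $i=3$ is the general bound for LTL [11]. For $i=2$ it follows from Corollary 4 and Theorem 9.

For $i=1$, a formula $\theta\in\mathcal K_1$ has at most $2^{|\theta|}+2$ residuals: the initial one, the empty one, and one for each set of pending requests. By (2), locking adds at most $\ell_n+2$ more. So the proof of Corollary 6 applies without Hypothesis H.

For hardness, take a plain board $B$ and a formula $\chi\in\mathcal K_i$. After renaming, neither uses the two reserved propositions or two further propositions $\mathit{in}$ and $\mathit{out}$. We construct a three-player arena.

- The initial state has symbol $\#$. There, players 1 and 2 play one round of rock–paper–scissors. If player 1 wins the round, the play enters a sink with symbol $1$. If player 2 wins it, the play enters a sink with symbol $\#$. A tie leads to $c_0$.
- The states $c_\#,c_0,c_1,c_\dashv$ carry the indicated symbols. At each of the first three, player 1 chooses any of the four as the next state.
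- At $c_\dashv$, player 3 chooses between a sink labelled $\mathit{out}$ and the initial vertex of $B$.
- The vertices of $B$ keep their labels and are also labelled $\mathit{in}$. Player 3 moves for Eve, and player 1 moves for Adam.

Use a common action set large enough to name every option, with surplus actions duplicating an option. With three players, the transition table has polynomial size. For $n=\max(|\mathit{out}|,|\mathit{in}\wedge\chi|)$, the goals are
$$\gamma_1=\mathrm{Lock}_n^+(\mathit{out}),\qquad\gamma_2=\mathrm{Lock}_n^-(\mathit{out}),\qquad\gamma_3=\mathrm{Lock}_n^+(\mathit{in}\wedge\chi).$$
We claim that this game has a Nash equilibrium exactly when Adam wins $(B,\chi)$.

Suppose that there is an equilibrium. The password begins with $\#0$, so either of players 1 and 2 can satisfy her goal by changing her first action to win the opening round. Both must therefore be winners in the equilibrium. If the first $\ell_n$ symbols differ from $w_n$, only one of them wins. Hence the outcome spells $w_n$ and then enters the sink $\mathit{out}$, and player 3 loses. If Eve won $(B,\chi)$, player 3 could gain by acting as before until $c_\dashv$, entering $B$, and using Eve's finite-state winning strategy. So Adam wins.

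Conversely, suppose that Adam wins. Let players 1 and 2 tie, let player 1 spell $w_n$ regardless of the others' actions, and let player 3 choose $\mathit{out}$. If the play enters $B$, player 1 uses Adam's finite-state winning strategy. Players 1 and 2 are winners, and no deviation of player 3 satisfies $\gamma_3$. This profile is an equilibrium.

The three classes are closed under complement, so hardness follows. ∎

By the time and space hierarchy theorems, $\mathsf{Non\text{-}emptiness}(\mathcal F_i)$ lies outside the class given for $\mathsf{Synt}(\mathcal F_i)$ in Theorem 9. These three separations are unconditional.

## 5 Games with Positive Eventuality Goals

We now turn to $\mathsf{LTL}^+(\mathbf F)$, whose synthesis problem is PSPACE-complete. Corollary 4 places E-Nash in EXPSPACE. To find its exact complexity, we first solve the punishment games more efficiently. The argument adapts the persistent strategies of Marcinkowski and Truderung [14] to objectives given by residuals.

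**Lemma 11.** *Let $\gamma\in\mathsf{LTL}^+(\mathbf F)$, let $R_0$ be the residual of a non-empty word, and let $B$ be a board in which all vertices are targets. The winner of $(B,R_0)$ can be computed in time $2^{\mathrm{poly}(|\gamma|+|B|)}$.*

*Proof.* Consider positions $(R,v)$, where $v$ is the current vertex and $R$ is the residual after all letters read so far, including any letter at $v$. All residuals below are residuals of non-empty words. By Lemma 1 they grow along a play, and Adam wins exactly if he keeps them different from $T_\gamma$. Say that $(B,R,v)$ is *safe* if he can do so from $(R,v)$. The maps $R\mapsto R\cdot a$ preserve inclusion, so safety is preserved when $R$ is made smaller.

Call a vertex *branching* if it belongs to Adam and has several outgoing edges. For such an edge $e$, let $B[e]$ be obtained by deleting the other edges with the same source.

*Adam can commit to an edge.* Suppose that $(B,R,v)$ is safe and $v$ is branching. Choose a maximal residual $R^*\supseteq R$ for which $(B,R^*,v)$ is safe. Take a strategy for Adam that depends only on the position and stays among safe positions, and let $e$ be its choice at $(R^*,v)$. In a play from $(R^*,v)$, every return to $v$ has a safe residual containing $R^*$. By maximality that residual is $R^*$, and the strategy chooses $e$ again. So $(B[e],R^*,v)$ is safe, and hence so is $(B[e],R,v)$. Conversely, safety in $B[e]$ implies safety in $B$.

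Call a finite path *free* if no vertex on it, except possibly the last, is branching. Eve can force the play along any free path. It follows that $(B,R,v)$ is safe if and only if the final position $(R',v')$ of every free path from $v$ satisfies both of the following:

- $R'\ne T_\gamma$;
- if $v'$ is branching, then $(B[e],R',v')$ is safe for some edge $e$ leaving $v'$.

*Short free paths suffice.* Let $V$ be the number of vertices. Delete the edges leaving branching vertices, and consider the strongly connected components crossed by a free path. In each component that contains a cycle, replace the path by $|\gamma|$ closed tours through all vertices of the component, followed by a shortest route to the last vertex that the path visits there.

The new path is free, has the same endpoints, and has length at most $(|\gamma|+1)V^2$. Its word contains every subsequence of length at most $|\gamma|$ of the old word. By Lemma 1(a), its final residual contains the old one. So the two conditions for the new path imply those for the old path.

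We thus obtain a recursion with exponential branching. Its depth is at most $V$, since every call removes a branching vertex. Each update of a residual takes exponential time, and the bound follows. ∎

**Theorem 12.** *$\mathsf{E\text{-}Nash}(\mathsf{LTL}^+(\mathbf F))$ is NEXPTIME-complete. Hardness holds with two players.*

*Proof.* Along a path of $P_W$ the residuals only grow, so their tuple changes at most $\sum_j2^{|\gamma_j|}$ times. Every simple path from an initial vertex, and every reachable simple cycle, therefore has exponential length. Guess $W$ and an accepting lasso of exponential length, and check each edge by Lemma 11. This proves membership.

For hardness we reduce from oracle-3-satisfiability, which is NEXPTIME-complete [3]. An instance is a Boolean formula $\beta$ whose variables include three $n$-tuples $x^1,x^2,x^3$ and three bits $y^1,y^2,y^3$. The question is whether there is a function $f:\{0,1\}^n\to\{0,1\}$ such that $\beta$ holds under every assignment with $y^i=f(x^i)$ for $i=1,2,3$.

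*Encoding functions.* Each state will be labelled by a proposition with its own name. We use states $a_{j,b}$, for $1\le j\le n$ and $b\in\{0,1,2\}$, and states $c_0,c_1$. For a function $f$ and a bit string $x$, define
$$U_f(x)=\begin{cases}c_{f(x)}&\text{if }|x|=n,\\ a_{j,0}\,U_f(x0)\,a_{j,1}\,U_f(x1)\,a_{j,2}&\text{if }|x|=j-1<n.\end{cases}$$
For $x\in\{0,1\}^n$ and $y\in\{0,1\}$, we have $f(x)=y$ if and only if
$$a_{1,x_1}\cdots a_{n,x_n}\;c_y\;a_{n,x_n+1}\cdots a_{1,x_1+1} \tag{3}$$
is a subsequence of $U_f(\epsilon)$. Indeed, $a_{1,x_1}$ and $a_{1,x_1+1}$ each occur once in $U_f(\epsilon)$, and they enclose exactly $U_f(x_1)$. The claim follows by repeating this argument at each level.

*The arena.* The initial state is $a_{1,0}$. Player 2 controls the following moves:

- from $a_{j,0}$ and $a_{j,1}$, to $a_{j+1,0}$ if $j<n$, and to $c_0$ or $c_1$ if $j=n$;
- from $c_0$ and $c_1$, to $a_{n,1}$ or $a_{n,2}$;
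- from $a_{j,2}$ with $j>1$, to $a_{j-1,1}$ or $a_{j-1,2}$.

From $a_{1,2}$ onwards, player 1 is in control. She may enter a sink $\mathit{out}$. Otherwise she chooses an assignment, by visiting one of two states $[v{=}0]$, $[v{=}1]$ for each variable $v$ of $\beta$ in turn, and ends in another sink.

*The specification.* With $A_j=a_{j,0}\vee a_{j,1}\vee a_{j,2}$, let
$$\varphi=\mathbf F\,\mathit{out}\ \wedge\bigwedge_{j\le n,\ b\in\{0,1\}}\mathbf G\big(a_{j,b}\to\mathbf X(\neg A_j\ \mathbf U\ a_{j,b+1})\big).$$
Consider a path satisfying $\varphi$. By downward induction on $j$, each visit to $a_{j,0}$ begins a block $a_{j,0}\,U\,a_{j,1}\,U'\,a_{j,2}$. Here $U$ and $U'$ are blocks of level $j+1$, or single states $c_y$ when $j=n$. This is because the arena forces a return to level $j$ after each inner block, and $\varphi$ determines which state of that level comes next. So the paths satisfying $\varphi$ have the form $U_f(\epsilon)\,\mathit{out}^\omega$. Conversely, every such sequence is a path and satisfies $\varphi$.

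*The goals.* Player 2 has the tautology $\mathit{out}\vee\neg\mathit{out}$ as her goal. Let $\bar\beta$ be the negation normal form of $\neg\beta$, with the literals $v$ and $\neg v$ replaced by $\mathbf F[v{=}1]$ and $\mathbf F[v{=}0]$. For $i\le3$ and $j\le n$, with $b$ ranging over $\{0,1\}$, put
$$\xi^i_j=\bigvee_b\big(a_{j,b}\wedge\mathbf F[x^i_j{=}b]\big),\qquad \xi^i_{2n+2-j}=\bigvee_b\big(a_{j,b+1}\wedge\mathbf F[x^i_j{=}b]\big),$$
$$\xi^i_{n+1}=\bigvee_b\big(c_b\wedge\mathbf F[y^i{=}b]\big).$$
The goal of player 1 is
$$\gamma_1=\bar\beta\wedge\bigwedge_{i=1}^3\mathbf F\big(\xi^i_1\wedge\mathbf F(\xi^i_2\wedge\cdots\wedge\mathbf F\,\xi^i_{2n+1})\big).$$
It belongs to $\mathsf{LTL}^+(\mathbf F)$, has polynomial size, and fails on every path that enters $\mathit{out}$.

On a path consisting of $U_f(\epsilon)$ followed by an assignment, the $i$-th nested eventuality says that the word (3) for the chosen $x^i,y^i$ is a subsequence of $U_f(\epsilon)$. Its witnesses are at distinct positions, because consecutive $\xi$'s name different states. Hence $\gamma_1$ holds exactly when the assignment falsifies $\beta$ and has $y^i=f(x^i)$ for all $i$.

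If $f$ is a solution, let player 2 spell $U_f(\epsilon)$ regardless of player 1's actions, and let player 1 choose $\mathit{out}$. This is an equilibrium satisfying $\varphi$. Conversely, an equilibrium satisfying $\varphi$ has outcome $U_f(\epsilon)\,\mathit{out}^\omega$ for some $f$. Player 1 could act as before until $a_{1,2}$ and then choose any assignment. Since she cannot gain, $f$ is a solution. ∎

## 6 Other Rational Verification Problems

The problem A-Nash asks whether all equilibrium outcomes satisfy $\varphi$. It is the complement of E-Nash for $\neg\varphi$. Corollary 4 therefore holds for A-Nash and Non-emptiness as well, and so does Corollary 6 under Hypothesis H. For each $\mathcal F_i$, all three problems are complete for the class in Theorem 10.

For $\mathsf{LTL}^+(\mathbf F)$ goals, A-Nash is coNEXPTIME-complete. The reduction in Theorem 12 relies on the LTL specification, so it gives no lower bound for Non-emptiness.

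## 7 Concluding Remarks

**GR(1) goals.** Efficient synthesis does not by itself explain the bounds of [12]. Their PSPACE bound also uses the fact that GR(1) goals are prefix-independent. Such a goal has a single residual, so the procedure of Section 3 runs in polynomial space whenever synthesis does. Theorems 10 and 12 show what can happen without this property. The fragments $\mathcal F_i$, like GR(1), are not closed under conjunction. The fragment $\mathsf{LTL}^+(\mathbf F)$ is closed under both conjunction and disjunction, so such closure does not restore the PSPACE bound unless PSPACE = NEXPTIME.

**Synthesis.** Theorem 5 does not mention equilibria. Under Hypothesis H, a fragment whose formulae have doubly exponentially many residuals has no synthesis algorithm that is polynomial in $|B|$ and $2^{|\gamma|}$. This applies whether or not the algorithm constructs an automaton.

**Future work.** We do not know whether Corollary 6 holds without Hypothesis H; our unconditional bound there is EXPSPACE. We also do not know whether Corollaries 4 and 6 hold when synthesis is assumed efficient only on plain boards. By the remark after Definition 2, they do for fragments without $\mathbf X$ that are closed under conjunction with $\mathbf Fp$.
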